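# A short proof of the risk bounds for Gaussian travel-time estimation in a spatially dependent network

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kamphuis, Mandjes and Serra (2025) bound the risk of explicit estimators for the mean and covariance of Gaussian per-edge travel times, observed by independent vehicles along fixed paths. The covariance bound requires that any two edges lie on a common observed path. We prove their theorem, under the same assumptions, in less than a page. Each entry of the covariance estimator is a bilinear form whose matrix is proportional to a product of two orthogonal projections, so that a single trace controls both its bias and its variance. The only external ingredient is the formula for the fourth moments of a Gaussian vector. On a network with $q$ edges, the resulting covariance bound is smaller than the original by a factor of at least $640q^4$.

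## 1 INTRODUCTION

A probe vehicle reports travel times only for the edges on its own route. Estimating the joint distribution of all per-edge travel times is therefore a missing-data problem. The main result of Kamphuis et al. (2025), their Theorem 1, gives finite-sample risk bounds for this problem in a Gaussian model. This note gives a simpler proof of that result.

### 1.1 Background and motivation

The mean of an edge is estimated by an ordinary average, whose risk is immediate. The work lies in the covariance. For two edges, three groups of vehicles are involved: those used to center the first edge, those used to center the second, and those that crossed both. The groups overlap but generally differ. The estimator is then a biased sum of dependent terms, and the usual Wishart theory does not apply.

### 1.2 Existing literature & research gap

Kamphuis et al. (2025) expand the matrix of centered cross-products into four random matrices. They bound the bias and the fluctuations separately, using trace inequalities, Hadamard-product inequalities and Wishart moments. Their argument comprises six preliminary lemmas and seven propositions.

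The estimator itself is older. It is an available-case estimator (Little and Rubin, 2002, Chapter 3) and goes back to Wilks (1932), who studied moments of estimators from incomplete bivariate normal samples. We have not compared our calculation with his formulas, and we claim no priority for the moments of a single entry.

The closest modern work is Cai and Zhang (2016), where the same estimator is called the generalized sample covariance matrix. Their Lemma 2.1 is an exponential tail inequality for sub-Gaussian data. Applying it to single entries and integrating gives the order of our Frobenius bound. That route rests on a large-deviation analysis and leaves the constant unspecified, whereas the theorem considered here has an explicit constant. For randomly missing data, Pavez and Ortega (2019) discuss the bias caused by centering, and Park et al. (2022) analyze related estimators through concentration of bilinear forms.

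Our tools are classical. Expressing a sample variance through the centering matrix is a textbook device (Rencher and Schaalje, 2008, Chapter 5), and the fourth-moment formula is due to Isserlis (1918). The point of this note is that these two tools suffice, even though each edge has its own centering matrix and these matrices need not commute.

### 1.3 Contributions

- We prove Theorem 1 of Kamphuis et al. (2025) in full. The proof needs no decomposition of the estimator, no singular-value or concentration inequality, and none of their auxiliary results.
- The same computation gives more. In the Gaussian model with fixed paths, the mean squared error of each covariance entry is at most what it would be if the data were centered at the true means.

### 1.4 Organization

Section 2 shows the mechanism on three vehicles. Section 3 fixes the model, Section 4 states the theorem, and Section 5 compares the proofs. Appendix A recalls the fourth-moment formula and Appendix B contains the whole proof. Appendix C justifies two side remarks.

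## 2 MOTIVATIONAL EXAMPLE

Take two adjacent edges whose travel times are jointly Gaussian, with unit variances and correlation $\rho$. Vehicle 1 crosses only the first edge, vehicle 2 crosses both, and vehicle 3 crosses only the second. Write $x_i$ and $y_i$ for the deviations of vehicle $i$ from the true means on the two edges.

If the means were known, we could estimate $\rho$ by $x_2y_2$, which is unbiased and has variance $1+\rho^2$. Centering at the observed averages gives instead
$$
\frac{x_2-x_1}{2}\cdot\frac{y_2-y_3}{2}.
$$
This has squared bias $9\rho^2/16$ and variance $1/4+\rho^2/16$, and their sum is less than $1+\rho^2$. The reduction in variance thus pays for the bias. Our proof shows that this happens for every collection of paths.

## 3 NOTATION AND MODEL DESCRIPTION

The network has $q$ edges, and $n$ vehicles follow deterministic paths. Set $p_{ij}=1$ if vehicle $i$ crosses edge $j$, and $p_{ij}=0$ otherwise. Define the counts
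$$
n_j:=\sum_{i=1}^n p_{ij},\qquad m_{jk}:=\sum_{i=1}^n p_{ij}p_{ik},\qquad n_{\min}:=\min_j n_j,\qquad m_{\min}:=\min_{j,k}m_{jk}.
$$
In the notation of Kamphuis et al. (2025), $m_{jk}=(M_n)_{jk}$.

Let $T_1,\dots,T_n$ be i.i.d. random vectors in $\mathbb R^q$, with mean $\mu_0$ and covariance matrix $\Sigma_0=(\sigma_{jk})$. The travel time $T_{ij}$ is observed exactly when $p_{ij}=1$. We keep the original numbering of the hypotheses.

**Assumption 1.** The vectors $T_i$ are Gaussian.

**Assumption 2.** $\Sigma_0$ is nonsingular.

**Assumption 3.** $n_{\min}\ge1$.

**Assumption 4.** $m_{\min}\ge1$.

## 4 ESTIMATION

### 4.1 The estimators

The estimators are
$$
\hat\mu_j:=\frac1{n_j}\sum_{i=1}^n p_{ij}T_{ij},\qquad
\hat\Sigma_{jk}:=\frac1{m_{jk}}\sum_{i=1}^n p_{ij}p_{ik}(T_{ij}-\hat\mu_j)(T_{ik}-\hat\mu_k). \tag{1}
$$
These are Equations (7) and (8) of Kamphuis et al. (2025), written entry by entry. Indeed, their vectors $P_i^\top R_i$ and $P_i^\top(R_i-P_i\hat\mu)$ have $j$-th coordinates $p_{ij}T_{ij}$ and $p_{ij}(T_{ij}-\hat\mu_j)$, respectively.

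### 4.2 The risk bounds

The original theorem consists of (2) and the inequality between the outer members of (4). We write $\|\cdot\|_F$ for the Frobenius norm.

**Theorem 1.** *Under Assumptions 1–3,*
$$
\mathbb E\|\hat\mu-\mu_0\|_2^2\le\frac{\operatorname{Tr}\Sigma_0}{n_{\min}}. \tag{2}
$$
*Under Assumptions 1–4, for all edges $j,k$,*
$$
\mathbb E(\hat\Sigma_{jk}-\sigma_{jk})^2\le\frac{\sigma_{jj}\sigma_{kk}+\sigma_{jk}^2}{m_{jk}}, \tag{3}
$$
*and consequently*
$$
\mathbb E\|\hat\Sigma-\Sigma_0\|_F^2
\le\frac{2(\operatorname{Tr}\Sigma_0)^2}{m_{\min}}
\le\frac{128\,q^2n^2}{m_{\min}^2\,n_{\min}}
\Bigg(\sum_{j=1}^q\sigma_{jj}^2+(\operatorname{Tr}\Sigma_0)^2\big(\operatorname{Tr}\Sigma_0+10q^2\big)\Bigg). \tag{4}
$$

*Remark 1.* The proof does not use Assumption 2. For a given pair $j,k$, the proof of (3) uses only Assumption 1 and $m_{jk}\ge1$.

*Remark 2.* The right-hand side of (3) is the exact risk of the estimator obtained by replacing $\hat\mu$ with $\mu_0$ in (1). The bound is nearly attained for every collection of paths: the left-hand side is at least $1-1/m_{jk}$ times the right-hand side.

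*Remark 3.* Suppose that Assumption 1 is replaced by $\mathbb E(T_{1j}-\mu_{0,j})^4\le\kappa\sigma_{jj}^2$ for all $j$. Then (2) still holds, and so does the first inequality in (4), with $\max\{2,\kappa\}$ in place of $2$.

**Example 1.** Consider a star with $q\ge2$ edges, on which all $\binom q2$ two-edge paths are observed equally often, so that $m_{\min}=n/\binom q2$. With $\sigma_{\max}^2:=\max_j\sigma_{jj}$, Theorem 1 gives
$$
\mathbb E\|\hat\Sigma-\Sigma_0\|_F^2\le \frac{q^3(q-1)\,\sigma_{\max}^4}{n}.
$$
For fixed $\sigma_{\max}$, the bound in Example 2 of Kamphuis et al. (2025) is of order $q^{11}/n$.

## 5 DISCUSSION

The original proof treats the estimation of the mean as a perturbation. This produces three additional random matrices to be bounded, and it discards their cancellation with the main term. Keeping each centering intact as a projection preserves the cancellation, and leaves one trace to be computed.

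Our argument also avoids a step of the original that does not hold as stated. Proposition 5 of Kamphuis et al. (2025) bounds the sum of the variances of the entries of the known-mean cross-product matrix by $2n\sum_j\sigma_{jj}^2$. For complete observations with $\Sigma_0=I_q$, that sum equals $nq(q+1)$, which exceeds $2nq$ when $q\ge2$. By (4), their theorem is nevertheless correct.

Like the original theorem, Theorem 1 consists of upper bounds. The lower bound in Remark 2 concerns the estimator (1) only, and is not a minimax statement.

## APPENDIX A. PRELIMINARIES

For a centered, possibly degenerate, Gaussian vector $(Z_1,Z_2,Z_3,Z_4)$ with covariance matrix $\Gamma$, the formula of Isserlis (1918) reads
$$
\mathbb E[Z_1Z_2Z_3Z_4]=\Gamma_{12}\Gamma_{34}+\Gamma_{13}\Gamma_{24}+\Gamma_{14}\Gamma_{23}. \tag{A1}
$$
Both sides are the coefficient of $s_1s_2s_3s_4$ in $\mathbb E e^{s^\top Z}=e^{s^\top\Gamma s/2}$.

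## APPENDIX B. PROOF OF THE MAIN RESULT

*Proof of Theorem 1.* The estimator $\hat\mu_j$ averages $n_j$ independent variables with mean $\mu_{0,j}$ and variance $\sigma_{jj}$. Hence $\mathbb E\|\hat\mu-\mu_0\|_2^2=\sum_j\sigma_{jj}/n_j$, which gives (2).

**Two projections.** For each edge $j$, put $u_j:=(p_{1j},\dots,p_{nj})^\top$ and
$$
C_j:=\operatorname{diag}(u_j)-\frac{u_ju_j^\top}{n_j}.
$$
This is the usual centering matrix on the vehicles that cross edge $j$, padded with zeros. In particular, $C_j=C_j^\top=C_j^2$.

Fix $j,k$, possibly equal, and abbreviate $m:=m_{jk}$ and $v:=\sigma_{jj}\sigma_{kk}+\sigma_{jk}^2$. Define $x,y\in\mathbb R^n$ by $x_i:=T_{ij}-\mu_{0,j}$ and $y_i:=T_{ik}-\mu_{0,k}$. Then $(C_jx)_i=p_{ij}(T_{ij}-\hat\mu_j)$, and likewise for $C_ky$. So (1) becomes
$$
m\,\hat\Sigma_{jk}=x^\top Ay,\qquad A:=C_jC_k.
$$

**One trace.** Let $t:=\operatorname{Tr}A$. As $C_j$ and $C_k$ are symmetric and idempotent,
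$$
\sum_{a,b}A_{ab}^2=\operatorname{Tr}(C_jC_kC_kC_j)=t. \tag{B1}
$$
Multiplying out $C_jC_k$ gives
$$
t=m-\frac m{n_j}-\frac m{n_k}+\frac{m^2}{n_jn_k}
=m-1+\Big(1-\frac m{n_j}\Big)\Big(1-\frac m{n_k}\Big).
$$
Both factors in the last product lie in $[0,1]$, because $m\le\min\{n_j,n_k\}$. Therefore
$$
0\le m-t\le1. \tag{B2}
$$

**Bias and variance.** Different vehicles are independent, so $\mathbb E[x_ay_b]=\sigma_{jk}\delta_{ab}$, where $\delta$ is the Kronecker delta. By (A1),
$$
\operatorname{Cov}(x_ay_b,\,x_cy_d)=\sigma_{jj}\sigma_{kk}\,\delta_{ac}\delta_{bd}+\sigma_{jk}^2\,\delta_{ad}\delta_{bc}. \tag{B3}
$$
It follows that $\mathbb E[x^\top Ay]=\sigma_{jk}t$ and
$$
\operatorname{Var}(x^\top Ay)=\sigma_{jj}\sigma_{kk}\sum_{a,b}A_{ab}^2+\sigma_{jk}^2\sum_{a,b}A_{ab}A_{ba}\le vt, \tag{B4}
$$
where we used $2A_{ab}A_{ba}\le A_{ab}^2+A_{ba}^2$ and (B1). Adding the squared bias, and using (B2) and $\sigma_{jk}^2\le v$, we obtain
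$$
m^2\,\mathbb E(\hat\Sigma_{jk}-\sigma_{jk})^2\le vt+\sigma_{jk}^2(m-t)^2\le vt+v(m-t)=vm.
$$
This proves (3).

**Summation.** Since $\sigma_{jk}^2\le\sigma_{jj}\sigma_{kk}$, summing (3) over $j,k$ gives the first inequality in (4). Since $m_{\min}n_{\min}\le n^2$, the last member of (4) is at least $1280\,q^4(\operatorname{Tr}\Sigma_0)^2/m_{\min}$. This gives the second inequality, with a factor $640q^4$ to spare. ∎

## APPENDIX C. SHARPNESS AND NON-GAUSSIAN DATA

This appendix is not needed for Theorem 1. We retain the notation of Appendix B.

*Proof of Remark 2.* The known-mean estimator averages $m$ independent copies of $x_1y_1$. These have mean $\sigma_{jk}$ and, by (B3), variance $v$. Its risk is therefore $v/m$.

For the lower bound, consider the zero-sum vectors supported on the vehicles that cross both edges. They form a space of dimension $m-1$, on which both $C_j$ and $C_k$ act as the identity. Hence
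$$
\sum_{a,b}A_{ab}A_{ba}=\operatorname{Tr}(A^2)=\|C_jC_kC_j\|_F^2\ge m-1.
$$
Also $\sum_{a,b}A_{ab}^2\ge m-1$, by (B1) and (B2). The equality in (B4) now yields $\operatorname{Var}\hat\Sigma_{jk}\ge v(m-1)/m^2$. ∎

*Proof of Remark 3.* Gaussianity was used only in (B3). Unless $a=b=c=d$, that identity follows from independence alone. Indeed, either some index occurs exactly once and both sides vanish, or the indices form two distinct pairs and the expectations factor.

When $a=b=c=d$, the covariance is $w:=\operatorname{Var}(x_1y_1)$ instead of $v$. The variance in (B4) thus acquires the additional term
$$
(w-v)\sum_aA_{aa}^2\le m\max\{w-v,0\},
$$
where the inequality follows from (B1) and (B2). So (3) holds with numerator $\max\{v,w\}$. By the Cauchy–Schwarz inequality, $w\le\mathbb E[x_1^2y_1^2]\le\kappa\sigma_{jj}\sigma_{kk}$, while $v\le2\sigma_{jj}\sigma_{kk}$. Summing over $j,k$ completes the proof. ∎

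## REFERENCES

Cai, T. T., & Zhang, A. (2016). Minimax rate-optimal estimation of high-dimensional covariance matrices with incomplete data. *Journal of Multivariate Analysis*, 150, 55–74. Lemma numbering as in arXiv:1605.04358.

Isserlis, L. (1918). On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables. *Biometrika*, 12, 134–139.

Kamphuis, R., Mandjes, M., & Serra, P. (2025). Road traffic estimation and algorithmic routing in a spatially dependent network. *Scandinavian Journal of Statistics*, 52(2), 1058–1091.

Little, R. J. A., & Rubin, D. B. (2002). *Statistical analysis with missing data* (2nd ed.). Wiley.

Park, S., Wang, X., & Lim, J. (2022). Sparse Hanson–Wright inequality for a bilinear form of sub-Gaussian variables. arXiv:2209.05685.

Pavez, E., & Ortega, A. (2019). Covariance matrix estimation with non uniform and data dependent missing observations. arXiv:1910.00667.

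Rencher, A. C., & Schaalje, G. B. (2008). *Linear models in statistics* (2nd ed.). Wiley.

Wilks, S. S. (1932). Moments and distributions of estimates of population parameters from fragmentary samples. *Annals of Mathematical Statistics*, 3, 163–195.
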